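\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\A{\mathcal{A}}\def\VV{\mathcal{V}}
\def\V{{\bf V}}\def\I{{\bf I}}\def\G{{\bf G}}\def\D{{\bf D}}
\def\X{{\bf X}}\def\Y{{\bf Y}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\e{{\bf e}}
\def\vv{{\bf v}}\def\cc{{\bf c}}
\def\bpsi{\boldsymbol{\psi}}\def\bxi{\boldsymbol{\xi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newenvironment{pf}[1][proof]{\par\noindent{\sc #1.} }{\hfill$\square$\par\medskip}

\title{Monte Carlo with least-squares under Christoffel sampling:
a sharp error bound and the $n^{4/3}$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo with least-squares (MCLS) fits $n$ basis functions to $N$ random samples of an integrand, and integrates the fit. With independent samples from the Christoffel density, the fit is stable once $N\geq Cn\log n$. Nakatsukasa argued heuristically that the integration error is then the approximation error divided by $\sqrt N$, and asked for a rigorous and tight bound. We give one, and it shows that the heuristic is false. If $N\geq Cn\log n$ and the least-squares weight is bounded, then, conditional on a well-conditioned fit, the root mean squared error is at most a constant times $N^{-1/2}+(n/N)^2$ times the best $L_2$ approximation error. This order is attained by piecewise linear approximation of $x^2$ on $[0,1]$. The second term is a bias, and in this example it drives the coverage of the proposed confidence interval to zero if $N=o(n^{4/3})$. For polynomials of bounded maximum degree on a cube of fixed dimension $d$, we show that the predicted error holds uniformly over integrands above $N=n^{4/3-1/(3d)}$, and fails between $N=n$ and this threshold, all up to logarithmic factors. For these polynomials, nearly linear sampling therefore suffices in one dimension and in no other.
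\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the problem of estimating
\[
I=\int_\Omega f(\x)\,d\mu(\x)
\]
from $N$ values of a real function $f\in L_2(\mu)$, where $\mu$ is a probability measure. Nakatsukasa~\cite{nakatsukasa} observed that the Monte Carlo average is the integral of a least-squares fit by a constant. He proposed to fit from a larger space $\VV$ instead, and to let its dimension $n$ grow with $N$. The resulting method is called MCLS. Its aim is to multiply two gains: the small error of a good approximant, and the Monte Carlo factor $1/\sqrt N$.

Here is the version that allows large $n$. Let $\phi_0=1,\phi_1,\ldots,\phi_{n-1}$ be an orthonormal basis of $\VV$, and set
\begin{equation}\label{eq:w}
\Phi(\x,\y)=\sum_{j=0}^{n-1}\phi_j(\x)\phi_j(\y),\qquad
w(\x)=\frac{n}{\Phi(\x,\x)},\qquad d\nu=\frac{d\mu}{w}.
\end{equation}
\begin{enumerate}
\item Draw $\x_1,\ldots,\x_N$ independently from $\nu$ (\emph{Christoffel sampling}), and find the function $p=\sum_jc_j\phi_j$ that minimizes $\sum_iw(\x_i)(f(\x_i)-p(\x_i))^2$.
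\item Return $\hat I_N=\int p\,d\mu=c_0$.
\end{enumerate}
The least-squares matrix $\tilde\V$ has entries $\sqrt{w(\x_i)}\phi_j(\x_i)$. It is well conditioned with high probability as soon as $N\geq Cn\log n$~\cite{cohenmigliorati}.

Let $g$ be $f$ minus its orthogonal projection onto $\VV$, and put $\sigma_g=\|\sqrt w\,g\|_2$. For fixed $n$, the error $\hat I_N-I$ is asymptotically normal with variance $\sigma_g^2/N$~\cite[Thm.~5.1]{nakatsukasa}. For $n$ nearly as large as $N$, a heuristic argument in~\cite[Sec.~5.4]{nakatsukasa} suggests
\begin{equation}\label{eq:heuristic}
\E\big[\,|\hat I_N-I|^2\,\big|\,\kappa_2(\tilde\V)\leq K\big]\lessapprox K^4\,\frac{\sigma_g^2}{N}.
\end{equation}
Together with experiments, this leads there to the confidence interval
\begin{equation}\label{eq:CI}
\hat I_N\pm2\kappa_2(\tilde\V)\frac{\tilde\sigma}{\sqrt N},\qquad
\tilde\sigma^2=\frac1{N-n}\sum_{i=1}^Nw(\x_i)^2(f(\x_i)-p(\x_i))^2 .
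\end{equation}
Finding a rigorous and tight bound for the mean squared error is posed there as an open problem. The bounds proved in~\cite{nakatsukasa} and by Migliorati and Nobile~\cite{miglioratinobile} give an error of order $\sqrt{n/N}\,\|g\|_2$. When $N\approx n\log n$, they lose essentially the whole Monte Carlo factor.

In this paper we solve the problem. Write $\E_K$ for the conditional expectation in~\eqref{eq:heuristic}, with $K>1$ fixed. For every basis and every $N\geq Cn\log 2n$, we prove that
\begin{equation}\label{eq:main}
\E_K|\hat I_N-I|^2\leq C\left(\frac{\|w\|_\infty}{N}+\Big(\frac nN\Big)^4\right)\|g\|_2^2 .
\end{equation}
Neither term can be improved. Both are attained for $f(x)=x^2$ with a piecewise linear basis, for which $w\leq2$. Thus \emph{stability needs $n\log n$ samples, but the Monte Carlo rate can need $n^{4/3}$}. Between these two sizes, the error in this example is almost deterministic, and the interval~\eqref{eq:CI} misses $I$ with probability tending to one.

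Global polynomials are not immune. For polynomials of degree less than $k$ in each of $d$ variables, with the uniform measure on a cube, we show that the threshold for~\eqref{eq:heuristic} to hold uniformly in $f$ is $n^{4/3-1/(3d)}$, up to logarithmic factors. This is $n$ on an interval, $n^{7/6}$ on a square, and $n^{11/9}$ in three dimensions. Table~\ref{tab:summary} collects the results.

\begin{table}[htbp]
\centering
\caption{Conditional root mean squared error of MCLS. The first two rows assume $N\geq Cn\log2n$. The last row is a worst case over $f$, assumes $N\geq n(\log k)^{a}$ for a constant $a=a(d)$, and ignores logarithmic factors.}
\label{tab:summary}
\smallskip
\begin{tabular}{c|c|c}
Basis & Error & Threshold\\\hline
any~\cite{nakatsukasa} & $\lesssim (n/N)^{1/2}\|g\|_2$ & \\
any with bounded $w$ (Sec.~\ref{sec:general}) & $\lesssim\big(N^{-1/2}+(n/N)^2\big)\|g\|_2$, attained & $n^{4/3}$\\
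tensor Legendre (Sec.~\ref{sec:leg}) & $\approx\big(N^{-1/2}+k^{-1/2}(n/N)^2\big)\sigma_g$ & $n^{4/3-1/(3d)}$
\end{tabular}
\end{table}

Several earlier works are close to ours. Portier and Segers~\cite{portiersegers} prove a central limit theorem for unweighted least-squares with growing $n$, under a leverage condition that forces $n^2=o(N)$. In regression adjustment, the leading bias is known to be a covariance between leverages and residuals; see Lei and Ding~\cite{leiding}. In randomized linear algebra, the bias of an inverted sample Gram matrix is studied in~\cite{derezinski,niu}, and for exact leverage sampling its leading part is a scalar factor~\cite{niu}. The cancellation of the bias of order $n/N$ in Lemma~\ref{lem:low} is a form of these observations. Our contribution is to control the whole error, to identify the term that survives, and to determine its size. Finally, the Monte Carlo rate can be recovered by correcting $\hat I_N$ with a second, independent sample~\cite{miglioratinobile}. Our lower bounds show that some such change to the method is necessary.

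Section~\ref{sec:expand} expands the error in a series and estimates its terms. Section~\ref{sec:general} proves~\eqref{eq:main} and its sharpness. Section~\ref{sec:leg} treats polynomials, and Section~\ref{sec:discuss} describes what remains open.

{\em Notation.}
We write $t=n/N$, and always assume $t\leq1$. Our $n$ is the $n+1$ of~\cite{nakatsukasa}. Vectors and matrices are in bold, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$ is the norm of $L_2(\mu)$. The event $\{\kappa_2(\tilde\V)\leq K\}$ is denoted by $\A$. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$, and in Section~\ref{sec:leg} also on $d$. The symbol $\asymp$ means equality up to such constants.

\section{Expanding the MCLS error}\label{sec:expand}
We first absorb the weight into the functions. Let $\e=[1,0,\ldots,0]^T$ and
\[
\bpsi=\sqrt w\,[\phi_0,\ldots,\phi_{n-1}]^T,\qquad s=\e^T\bpsi=\sqrt w,\qquad h=sg,\qquad H(\x,\y)=\bpsi(\x)^T\bpsi(\y).
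\]
For a point drawn from $\nu$ we have
\[
|\bpsi|^2=n,\qquad \E\bpsi\bpsi^T=\I,\qquad \E\bpsi h=0,\qquad \E h^2=\|g\|_2^2,\qquad \E s^2h^2=\sigma_g^2.
\]
In particular $|H|\leq n$ and $\int H(\x,\y)^2d\nu(\y)=n$. Define
\[
\X_i=\bpsi(\x_i)\bpsi(\x_i)^T,\quad \Y_i=\X_i-\I,\quad \bxi_i=\bpsi(\x_i)h(\x_i),\quad
\D=\frac1N\sum_i\Y_i,\quad \vv=\frac1N\sum_i\bxi_i .
\]
Then $\G=\tilde\V^T\tilde\V/N$ equals $\I+\D$, and the error in the coefficient vector is $\cc-\cc^*=\G^{-1}\vv$. The trace of $\G$ is exactly $n$, so its largest eigenvalue is at least $1$. Hence $\|\G^{-1}\|\leq K^2$ on $\A$. On this event, for every $M\geq1$,
\begin{equation}\label{eq:neumann}
\hat I_N-I=\sum_{m=0}^{M-1}T_m+R_M,\qquad T_m=\e^T(-\D)^m\vv,\qquad |R_M|\leq K^2|\D^M\vv| .
\end{equation}
The first term is $T_0=N^{-1}\sum_iw(\x_i)g(\x_i)$, with mean zero and variance $\sigma_g^2/N$.

The matrix Chernoff inequality~\cite{tropp} gives $\P[\|\D\|>\delta]\leq2n\exp(-\delta^2/(3t))$ for $0<\delta<1$. Taking $\delta=(K^2-1)/(K^2+1)$, we obtain
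\begin{equation}\label{eq:chernoff}
\P[\A^c]\leq t^4\leq\tfrac12\qquad\text{if }N\geq Cn\log2n .
\end{equation}

\subsection{The first four terms}
Christoffel sampling makes all rows of $\tilde\V$ equally long. This cancels the means of $T_1$ and $T_2$, but not that of $T_3$. What remains is described by the function
\begin{equation}\label{eq:b}
b(\x)=\int\frac{\Phi(\x,\y)^3}{\Phi(\x,\x)\Phi(\y,\y)}\,d\mu(\y)
=\frac1{n^2s(\x)}\int s(\y)H(\x,\y)^3\,d\nu(\y).
\end{equation}

\begin{lemma}\label{lem:low}
We have $\E\vv=\E\D\vv=\E\D^2\vv=0$, and
\[
\E T_3=-\Big(1-\frac1N\Big)t^2\int bg\,d\mu,\qquad
\E T_1^2+\E T_2^2\leq C\|w\|_\infty\frac tN\|g\|_2^2 .
\]
Moreover $|\int bg\,d\mu|\leq\|g\|_2$.
\end{lemma}
\begin{pf}
Since $|\bpsi|^2=n$,
\begin{equation}\label{eq:ident}
\Y_i\bxi_i=(n-1)\bxi_i,\qquad \Y_i^2=(n-2)\Y_i+(n-1)\I .
\end{equation}
Expand $\D^m\vv$ as a sum over indices. A term has mean zero if some index occurs only once. By~\eqref{eq:ident}, it also has mean zero if all indices agree. This settles $m\leq2$. For $m=3$ there remain three pairings, each occurring $N(N-1)$ times. As $\E\Y_1^2=(n-1)\I$, both $\Y_1\Y_1\Y_2\bxi_2$ and $\Y_2\Y_1\Y_1\bxi_2$ have mean zero. For the third pairing, $\E\bxi_2=\E\X_2\bxi_2=0$ gives
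\[
\E\,\e^T\Y_1\Y_2\Y_1\bxi_2=\E\,\e^T\X_1\X_2\X_1\bxi_2=\E\,s(\x_1)H(\x_1,\x_2)^3h(\x_2)=n^2\int bg\,d\mu .
\]
The kernel $H^2/n$ is doubly stochastic, so it is a contraction on $L_2(\nu)$. Since $|H|^3\leq nH^2$ and $\E s^2=1$, the last display is at most $n^2\|g\|_2$ in modulus.

We turn to the second moments. If a function $F$ of $q$ points has mean zero in each of them, then its sum over distinct indices has second moment at most $q!N^q\,\E F^2$. Also, for a fixed vector ${\bf u}$,
\[
\E(\e^T\Y_1{\bf u})^2\leq\|w\|_\infty|{\bf u}|^2,\qquad \E|\Y_1{\bf u}|^2\leq n|{\bf u}|^2 .
\]
Put $\beta=\|w\|_\infty\|g\|_2^2/N$, so that $\E T_0^2\leq\beta$. The sum $J=N^{-2}\sum_{i\neq j}\e^T\Y_i\bxi_j$ satisfies $\E J^2\leq2t\beta$. Since $T_1=-J-\frac{n-1}NT_0$, the bound for $T_1$ follows.

Split $T_2=N^{-3}\sum_{i,j,l}\e^T\Y_i\Y_j\bxi_l$ into four parts.
\begin{itemize}
\item The part with distinct indices has second moment at most $6t^2\beta$.
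\item The part with $j=l$ equals $-\frac{n-1}NT_1$.
\item The part with $i=j\neq l$ equals $\frac{n-2}NJ+\frac{(n-1)(N-1)}{N^2}T_0$.
\item The part with $i=l\neq j$ equals $-J/N+N^{-3}\sum_{i\neq j}F(\x_i,\x_j)$, where $F(\x,\y)=s(\x)h(\x)(H(\x,\y)^2-n)$.
\end{itemize}
Only the last sum needs further comment. The function $F$ has mean zero in $\y$, and $\E F^2\leq n^3\sigma_g^2$. Its mean in $\x$ is $F_1(\y)=\int sh\,H(\cdot,\y)^2d\nu$, and $\E F_1^2\leq n^2\sigma_g^2$ by the contraction property. So $F_1$ and $F-F_1$ contribute second moments at most $t^2\beta$ and $2t^3\beta$.
\end{pf}

\subsection{Higher terms}
A \emph{word} is a sequence $\omega=(\omega_1,\ldots,\omega_r)$ of sample indices, which we call letters. We associate with it the random variable
\[
Q_\omega=\e^T\X_{\omega_1}\cdots\X_{\omega_{r-1}}\bxi_{\omega_r}
=s(\x_{\omega_1})\,h(\x_{\omega_r})\prod_{i=1}^{r-1}H(\x_{\omega_i},\x_{\omega_{i+1}}).
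\]
The \emph{excess} $\epsilon(\omega)$ is the length of $\omega$ minus its number of distinct letters. We write $\epsilon(\omega,\omega')$ for the excess of the concatenation of two words. Two words are \emph{linked} if they share a letter.

\begin{lemma}\label{lem:words}
Let $m\geq0$ and $r=m+1$.
\begin{itemize}
\item[(a)] $\E|\D^m\vv|^2\leq(4r)^{2r}t^r\|g\|_2^2$.
\item[(b)] If $|\E Q_\omega|\leq\lambda n^{\epsilon(\omega)}$ for all words of length at most $r$, then $|\E T_m|\leq(2r)^r\lambda\,t^{\lceil r/2\rceil}$.
\item[(c)] If in addition $|\E Q_\omega Q_{\omega'}|\leq\lambda^2n^{\epsilon(\omega,\omega')-1}$ for all linked pairs of such words, then $\Var T_m\leq r^2(4r)^{2r}\lambda^2t^m/N$.
\end{itemize}
\end{lemma}
\begin{pf}
Expand a product of $q$ factors, each equal to $\D$ or $\vv$. Group the terms by the partition of the $q$ positions into classes of equal indices. There are at most $q^q$ partitions, and those with a singleton contribute nothing to the mean. Any other partition, say with $j$ classes, has excess $\epsilon=q-j\geq\lceil q/2\rceil$ and coefficient
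\[
N^{-q}N(N-1)\cdots(N-j+1)\leq N^{-\epsilon}.
\]
Writing $\Y_i=\X_i-\I$ produces at most $2^q$ terms, each obtained by deleting some positions. Deleting a position never increases the excess. With $q=r$, this proves (b).

For (c) take $q=2r$, so that $\epsilon\geq r$. Suppose that a class meets both copies of $T_m$. After the deletions, either the two words are still linked, or they are independent and the excess has dropped by at least one. In both cases the term is at most $N^{-\epsilon}\lambda^2n^{\epsilon-1}\leq\lambda^2t^m/N$. Each of the other partitions occurs in both $\E T_m^2$ and $(\E T_m)^2$. Its two coefficients differ by at most $r^2N^{-\epsilon-1}$, since the difference counts index choices for the two copies that overlap. This proves (c).

For (a) we again take $q=2r$. It suffices to show that
\begin{equation}\label{eq:opbound}
|\E\,\bxi_{\omega_1}^T\X_{\omega_2}\cdots\X_{\omega_{j-1}}\bxi_{\omega_j}|\leq n^{\epsilon(\omega)}\|g\|_2^2 .
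\end{equation}
We may assume that $\omega_1$ and $\omega_j$ each occur at least twice, as otherwise the left side vanishes. Regard it as an inner product in the Hilbert space of square integrable random vectors. Let $\E_i$ be the orthogonal projection that integrates out $\x_i$. As operators on this space,
\[
\|\X_i\|=n,\qquad \|\X_i\E_i\|=\|\E_i\X_i\|=\sqrt n,\qquad \|\E_i\X_i\E_i\|=1 .
\]
If a factor $\X_i$ is the first occurrence of its letter, nothing to its left depends on $\x_i$, so we may insert $\E_i$ on its left. Likewise we may insert $\E_i$ on the right of a last occurrence. Each end vector has norm $\sqrt n\|g\|_2$. Now multiply the norms. Every position gives a factor $n$, and every letter gives $n^{-1/2}$ twice. This is~\eqref{eq:opbound}.
\end{pf}

Bounds of the type~\eqref{eq:opbound} are familiar from proofs of noncommutative Khintchine inequalities; see for example~\cite{buchholz}.

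\section{Convergence of MCLS with a general basis}\label{sec:general}
\subsection{Error and bias}
By Lemma~\ref{lem:words}(a), everything in~\eqref{eq:neumann} from $T_3$ onwards has size $t^2\|g\|_2$. By Lemma~\ref{lem:low}, everything before $T_3$ has Monte Carlo size. This is the content of the following theorem.

\begin{theorem}\label{thm:general}
Fix $K>1$. There is a constant $C=C(K)$ such that, for every measure $\mu$, every orthonormal basis with $\phi_0=1$, every $f\in L_2(\mu)$ and every $N\geq Cn\log2n$,
\begin{equation}\label{eq:upper}
\E_K|\hat I_N-I-T_0|^2\leq C\Big(\|w\|_\infty\frac tN+t^4\Big)\|g\|_2^2 .
\end{equation}
In particular~\eqref{eq:main} holds. The biases of the integral and of the whole fit satisfy
\begin{equation}\label{eq:bias}
\Big|\E_K\hat I_N-I+t^2\!\int bg\,d\mu\Big|\leq Ct^{5/2}\|g\|_2,\qquad
|\E_K\cc-\cc^*|\leq Ct^2\|g\|_2 .
\end{equation}
\end{theorem}
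\begin{pf}
By~\eqref{eq:chernoff}, conditioning on $\A$ at most doubles the mean of a nonnegative variable. So~\eqref{eq:upper} follows from~\eqref{eq:neumann} with $M=3$, Lemma~\ref{lem:low} and Lemma~\ref{lem:words}(a).

For $m\leq3$, the Cauchy--Schwarz inequality, \eqref{eq:chernoff} and Lemma~\ref{lem:words}(a) give
\[
|\E_K\D^m\vv-\E\D^m\vv|\leq Ct^{5/2}\|g\|_2 .
\]
Also $\E_K|R_4|\leq Ct^{5/2}\|g\|_2$. The first bound in~\eqref{eq:bias} now follows from Lemma~\ref{lem:low} and $1/N\leq t$. The second follows in the same way from $\cc-\cc^*=\vv-\D\vv+\D^2\vv-\G^{-1}\D^3\vv$.
\end{pf}

Thus the bias of order $t^2$ vanishes for all $f$ exactly when $b\in\VV$. Nothing in the definition of Christoffel sampling ensures this.

\subsection{Sharpness: a one-dimensional example}
Let $n$ be even, and divide $[0,1]$, with Lebesgue measure, into $n/2$ equal cells. Let $\VV$ consist of the functions that are linear on each cell. Such spaces are proposed in~\cite[Sec.~8.2.2]{nakatsukasa} as a form of stratification.

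\begin{theorem}\label{thm:example}
For this space and $f(x)=x^2$, we have $\frac12\leq w\leq2$. For all $N\geq Cn\log2n$,
\[
\E_K|\hat I_N-I|^2\asymp\left(\frac1N+\Big(\frac nN\Big)^4\right)\|g\|_2^2 ,
\]
and the interval~\eqref{eq:CI} contains $I$ with probability at most $C(N^3/n^4+n/N)$.
\end{theorem}
\begin{pf}
Let $y\in[-1,1]$ be the local coordinate in a cell. The kernel $\Phi$ equals $\frac n2(1+3yy')$ for two points in the same cell, and is zero otherwise. Hence $w=2/(1+3y^2)$. Also $g=n^{-2}(y^2-\frac13)$, so $\|g\|_2=2n^{-2}/\sqrt{45}$. With $\alpha=\frac12\int_{-1}^1(1+3y^2)^{-1}dy=\pi/\sqrt{27}$, we find
\[
b=\frac{\alpha+9(1-\alpha)y^2}{1+3y^2},\qquad
\int bg\,d\mu=\frac{(3-4\alpha)(2\alpha-1)}{3n^2}>0.13\,\|g\|_2 .
\]

Let $\mathcal E=(\E_K|\hat I_N-I|^2)^{1/2}/\|g\|_2$. By enlarging $C$ we can make $t$ as small as we wish. Then~\eqref{eq:bias} gives $\mathcal E\geq ct^2$. Since $|wg|\leq C\|g\|_2$, we have $\E T_0^4\leq C\|g\|_2^4/N^2$, and so $\E_KT_0^2\geq c\|g\|_2^2/N$ by~\eqref{eq:chernoff}. Now~\eqref{eq:upper} gives $\mathcal E\geq cN^{-1/2}-Ct^2$. A weighted average of the two lower bounds yields $\mathcal E\geq c(N^{-1/2}+t^2)$. The matching upper bound is~\eqref{eq:main}.

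For the confidence interval, note that $Q_\omega$ vanishes unless all its points lie in one cell. The same is true of $Q_\omega Q_{\omega'}$ for linked words. Each cell has $\nu$-measure $2/n$, and $|H|\leq n$. So Lemma~\ref{lem:words}(c) applies for $m=3$ with $\lambda=C\|g\|_2$. By~\eqref{eq:neumann} with $M=4$,
\[
\E_K|\hat I_N-I-\E T_3|^2\leq C(N^{-1}+t^5)\|g\|_2^2,\qquad |\E T_3|\geq ct^2\|g\|_2 .
\]
As $p$ minimizes the weighted residual and $w\leq2$, we have $\tilde\sigma^2\leq CN^{-1}\sum_ih(\x_i)^2$. Hence $\E_K\tilde\sigma^2\leq C\|g\|_2^2$. If $\A$ holds and the interval contains $I$, then
\begin{equation}\label{eq:cover}
|\E T_3|\leq|\hat I_N-I-\E T_3|+2K\tilde\sigma/\sqrt N .
\end{equation}
By Markov's inequality this has probability at most $C(1/(Nt^4)+t)$. Adding $\P[\A^c]$ completes the proof.
\end{pf}

\section{MCLS with tensor-product Legendre polynomials}\label{sec:leg}
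Now let $\mu$ be the uniform probability measure on $[-1,1]^d$. Let $\VV$ consist of the polynomials of degree less than $k$ in each variable, so that $n=k^d$.

We first give an informal picture. In the variables $\theta_j=\arccos x_j$, the problem is nearly translation invariant, so $b$ is nearly constant, and a constant causes no bias. The invariance breaks down within $1/k$ of a face. This layer has $\nu$-measure about $1/k$, so we expect a bias as large as $t^2k^{-1/2}\sigma_g$. The noise is $N^{-1/2}\sigma_g$, and the two agree at
\[
N_*=(n^4/k)^{1/3}=n^{4/3-1/(3d)} .
\]

\begin{theorem}\label{thm:leg}
Fix $d\geq1$ and $K>1$, and put $\ell=\log k$. There is a constant $a=a(d)$ such that the following hold as $k\to\infty$, uniformly for $N$ in the stated ranges.
\begin{itemize}
\item[(i)] If $N\geq N_*\ell^a$, then $\E_K|\hat I_N-I|^2\leq(1+o(1))\,\sigma_g^2/N$, uniformly over $f\in L_2(\mu)$.
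\item[(ii)] If $d\geq2$ and $n\ell^a\leq N\leq N_*\ell^{-a}$, then
\[
\ell^{-a}\Big(\frac{N_*}N\Big)^3\leq\sup_{f\notin\VV}\frac{\E_K|\hat I_N-I|^2}{\sigma_g^2/N}\leq\ell^a\Big(\frac{N_*}N\Big)^3 .
\]
\item[(iii)] The lower bound in (ii) holds for a polynomial $f_k(x_1)$ of degree less than $3k$, independent of $N$. For this integrand, and $N$ as in (ii), the probability that~\eqref{eq:CI} contains $I$ tends to zero. Both statements also hold for one fixed entire function of $x_1$, along an infinite sequence of values of $k$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:general} is too coarse for this purpose. Its remainder can exceed $t^2k^{-1/2}\sigma_g$ by a power of $k$, so we must extract the factor $k^{-1/2}$ from every term of the series. In this section $k$ is sufficiently large, and constants in exponents of $\ell$ depend only on $d$. Since $\nu$, $s$ and $H$ are products over the coordinates, we take $d=1$ until Section~\ref{sec:proof}.

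\subsection{The kernel in the angle variable}
Put $x=\cos\theta$, and regard all functions as functions of $\theta\in(0,\pi)$. Write $d\nu=\rho\,d\theta/\pi$, so that $w=\pi\sin\theta/(2\rho)$. Define
\[
Z(\theta)=1+k\min(\theta,\pi-\theta),\qquad \eta(u)=\frac k{1+k|u|},\qquad S(u)=\frac{\sin u}u .
\]
The next lemma uses the classical Pr\"ufer substitution. For the identities on Legendre polynomials $P_j$ in its proof, see~\cite{szego}.

\begin{lemma}\label{lem:kernel}
There is a smooth function $\gamma$ on $(0,\pi)$ such that
\begin{equation}\label{eq:H}
H(\theta,\tau)=\frac{\sin(\gamma(\theta)-\gamma(\tau))}{2\sin\frac{\theta-\tau}2}
+\frac{\sin(\gamma(\theta)+\gamma(\tau))}{2\sin\frac{\theta+\tau}2},\qquad
\gamma'=k-\frac{\sin2\gamma}{2\sin\theta}.
\end{equation}
We have $|H(\theta,\tau)|\leq C\eta(\theta-\tau)$, $w\asymp Z/k$ and $\rho\asymp\min(1,Z-1)$. There are numbers $\gamma_*$ and $\rho_*\asymp1$, depending on $k$, such that for $Z\geq2$,
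\begin{equation}\label{eq:asym}
\gamma=k\theta+\gamma_*+O(Z^{-1}),\qquad
\rho=\rho_*\Big(1+\frac{\sin2\gamma}{2k\sin\theta}+O(Z^{-2})\Big).
\end{equation}
\end{lemma}
\begin{pf}
With the polynomials evaluated at $\cos\theta$, let
\[
z(\theta)=\frac{\sqrt{\pi k}}2\Big(\sqrt{\tan\tfrac\theta2}\,(P_{k-1}+P_k)+i\sqrt{\cot\tfrac\theta2}\,(P_{k-1}-P_k)\Big).
\]
The identities $xP_k'-P_{k-1}'=kP_k$ and $P_k'-xP_{k-1}'=kP_{k-1}$ give $z'=ikz+\bar z/(2\sin\theta)$. The Christoffel--Darboux formula
\[
(x-y)\Phi(x,y)=k\big(P_k(x)P_{k-1}(y)-P_{k-1}(x)P_k(y)\big)
\]
becomes
\[
\frac\pi2\sqrt{\sin\theta\sin\tau}\;\Phi(\cos\theta,\cos\tau)
=\frac{\im\big(z(\theta)\overline{z(\tau)}\big)}{2\sin\frac{\theta-\tau}2}
+\frac{\im\big(z(\theta)z(\tau)\big)}{2\sin\frac{\theta+\tau}2}.
\]
As $\tau\to\theta$ the right side tends to $k|z|^2$, so $\rho=|z|^2$. Writing $z=\sqrt\rho\,e^{i\gamma}$, we obtain~\eqref{eq:H} and $(\log\rho)'=\cos2\gamma/\sin\theta$. Since $\sin\frac{\theta+\tau}2\geq|\sin\frac{\theta-\tau}2|$ and $|H|\leq k$, the bound on $H$ follows.

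Next,
\begin{equation}\label{eq:derivs}
(\gamma-k\theta)'=-\frac{\sin2\gamma}{2\sin\theta},\qquad
\Big(\log\rho-\frac{\sin2\gamma}{2k\sin\theta}\Big)'=\frac{\sin4\gamma+2\cos\theta\sin2\gamma}{4k\sin^2\theta}.
\end{equation}
For $j=2,4$ we have $e^{ij\gamma}=(ijk)^{-1}(e^{ij\gamma})'+O(1/(k\sin\theta))$. Use this to integrate the right sides of~\eqref{eq:derivs} by parts from $\pi/2$ to $\theta$. The results are $O(Z^{-1})$ and $O(Z^{-2})$, which proves~\eqref{eq:asym}.

Finally, $P_j(\cos\theta)$ is a convex combination of $\cos l\theta$ with $0\leq l\leq j$. So $\frac12\leq|P_j|\leq1$ when $Z\leq2$ and $j<k$. In this region, therefore, $w\asymp1/k$ and $\rho\asymp Z-1$. Since $\nu$ has mass one, \eqref{eq:asym} now forces $\rho_*\asymp1$. This gives the bounds on $\rho$ and $w$ for $Z\geq2$.
\end{pf}

We record two consequences. The inequality $Z(\theta)\leq Z(\tau)+k|\theta-\tau|$ implies $Z(\theta)\eta(\theta-\tau)/Z(\tau)\leq\eta(\theta-\tau)+k/Z(\tau)$. Hence
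\begin{equation}\label{eq:conv}
\int_0^\pi\eta(\theta-\tau)\,d\tau\leq C\ell,\qquad
\int_0^\pi\frac{\eta(\theta-\tau)}{Z(\tau)}\,d\tau\leq\frac{C\ell}{Z(\theta)} .
\end{equation}
Second, suppose that $Z=Z(\theta)\geq16$ and that $\tau_1,\tau_2$ lie within $\sqrt Z/k$ of $\theta$. Then~\eqref{eq:H} and~\eqref{eq:asym} give
\begin{equation}\label{eq:local}
\begin{gathered}
\rho(\tau_1)=\rho_*+O(Z^{-1}),\qquad s(\tau_1)=s(\theta)\big(1+O(Z^{-1/2})\big),\\
\big|H(\tau_1,\tau_2)-kS(k(\tau_1-\tau_2))\big|\leq Ck/Z\leq CZ^{-1/2}\eta(\tau_1-\tau_2).
\end{gathered}
\end{equation}

\subsection{Estimates for words}
We view a word as a walk. Its letters are the vertices of a multigraph, and each step is a separate edge, possibly a loop. A \emph{bridge} is an edge whose removal disconnects the graph. We repeatedly use the following \emph{tree bound}. To integrate a product of factors $\eta$ over a connected graph with one vertex fixed, choose a spanning tree, bound every other edge by $k$, and integrate from the leaves inwards using~\eqref{eq:conv}.

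For a word of length $r$, let
\[
U_\omega(x)=\E\Big[s(\x_{\omega_1})\prod_{i=1}^{r-1}H(\x_{\omega_i},\x_{\omega_{i+1}})\,\Big|\,\x_{\omega_r}=x\Big],
\]
so that $\E Q_\omega=\int U_\omega h\,d\nu$.

\begin{lemma}\label{lem:one}
For every word $\omega$ of length $r$ there is a number $c_\omega$, with $|c_\omega|\leq\ell^{Cr}$, such that
\[
\big|k^{-\epsilon(\omega)}U_\omega/s-c_\omega\big|\leq\ell^{Cr}Z^{-1/2}.
\]
\end{lemma}
\begin{pf}
Define $\|F\|_*=\inf_c\big(|c|+\sqrt k\,\|F-cs\|_\infty\big)$. Since $s\asymp\sqrt{Z/k}$, it suffices to prove $\|U_\omega\|_*\leq\ell^{Cr}k^{\epsilon(\omega)}$.

Cut the walk at its bridges. This gives segments without bridges, on disjoint sets of letters, whose excesses add up to $\epsilon(\omega)$. Then $U_\omega$ arises from $s$ by applying one operator for each segment and each bridge, in order. A bridge acts by $F\mapsto\int H(\cdot,y)F(y)\,d\nu(y)$. This operator fixes $s$ and has norm at most $C\ell$ on bounded functions. So it has norm at most $C\ell$ for $\|\cdot\|_*$.

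A segment acts by placing $F$ at its first letter, multiplying by its edges, and integrating over all letters but the last. Let its length be $r_0$ and its excess $\epsilon$. It has $\epsilon$ edges outside a spanning tree. By the tree bound, its norm on bounded functions is at most $L:=\ell^{Cr_0}k^\epsilon$. It remains to show that it maps $s$ to a function of the form
\begin{equation}\label{eq:segment}
c\,k^\epsilon s+O(LsZ^{-1/2}),\qquad |c|\leq\ell^{Cr_0}.
\end{equation}

Fix the last letter at $\theta$, and put $Z=Z(\theta)$. Let $u/k$ be the greatest distance of a vertex from $\theta$. The value of $s$ at the first letter is at most $Cs(\theta)(1+u/Z)^{1/2}$. Consider first the region $u\geq\sqrt Z$. Some edge has length at least $u/(kr_0)$, and on this edge $\eta\leq kr_0/u$. The graph stays connected without it. Since $(1+u/Z)^{1/2}/u\leq\sqrt{2/Z}$, summing over the choice of edge and using the tree bound shows that this region contributes $O(Ls(\theta)Z^{-1/2})$.

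Define $c\,k^\epsilon$ by the following model integral. Replace each edge by $kS(k(\tau_1-\tau_2))$, drop the factor $s$, fix the last letter at $0$, and integrate the other letters over $[-\pi,\pi]$ against $\rho_*\,d\tau/\pi$. The tree bound gives $|c|\leq\ell^{Cr_0}$. As above, the region $u\geq\sqrt Z$ contributes $O(LZ^{-1/2})$ to the model.

If $Z\geq16$, we compare the two integrals over the region $u<\sqrt Z$ by replacing one factor at a time, using~\eqref{eq:local}. By the tree bound, the true integral is $s(\theta)$ times the model integral, up to $O(Ls(\theta)Z^{-1/2})$. If $Z<16$, both quantities are $O(Ls(\theta))$, which is within the permitted error. This proves~\eqref{eq:segment}.
\end{pf}

\begin{lemma}\label{lem:two}
Let $\omega,\omega'$ be linked words of total length $r$. Form $Q_\omega$ and $Q_{\omega'}$ with arbitrary functions $h_1,h_2\in L_2(\nu)$ in place of $h$. Then
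\[
|\E Q_\omega Q_{\omega'}|\leq\ell^{Cr}k^{\epsilon(\omega,\omega')-1}\|sh_1\|_{L_2(\nu)}\|sh_2\|_{L_2(\nu)} .
\]
\end{lemma}
\begin{pf}
Call a prefix of either word \emph{private} if its letters occur nowhere else in the two words. As the words are linked, a private prefix is never a whole word. Integrate out the longest private prefix of each word. If that prefix has length $r_0\geq1$ and excess $\epsilon_0$, Lemma~\ref{lem:one} bounds the result by $\ell^{Cr_0}k^{\epsilon_0}s$, evaluated at the next letter. It therefore suffices to treat words without private prefixes, with absolute values inside the integral.

Let $z_1,z_2$ be the first vertices of the two walks, and $x,y$ their last vertices. No bridge separates $z_1$ from both $x$ and $y$. Indeed, such a bridge would belong to the first walk, the second walk would stay on the side of $y$, and the part of the first walk before the bridge would be private. The same holds for $z_2$.

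Apply the Cauchy--Schwarz inequality to the factorization
\[
h_1(x)h_2(y)=\frac{s(x)h_1(x)}{s(y)}\cdot\frac{s(y)h_2(y)}{s(x)},
\]
and use $s(z_1)s(z_2)\leq s(z_1)^2+s(z_2)^2$. By symmetry, it remains to prove that for $z\in\{z_1,z_2\}$ and each position of $x$,
\begin{equation}\label{eq:schur}
\int\frac{Z(z)}{Z(y)}\prod_{\text{edges}}\eta\;\leq\;\ell^{Cr}k^{\epsilon(\omega,\omega')-1},
\end{equation}
where we integrate over the angles of all vertices other than $x$.

Consider the component of $z$ in the graph with its bridges removed. It contains a vertex $o$ that lies on every path from $x$ to $y$. Indeed, take $o=x$ if $x$ is in the component. Otherwise take the endpoint, in the component, of the bridge leading towards $x$. This bridge separates $x$ from $z$, and hence $x$ from $y$.

The vertices $z$ and $o$ are joined by a path without bridges. If $z\neq o$, then some edge on it has length at least $|\theta_z-\theta_o|/r$. For this edge,
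\[
Z(z)\,\eta\leq Z(o)(1+k|\theta_z-\theta_o|)\,\eta\leq rk\,Z(o).
\]
After summing over the choice of edge, we may thus replace $Z(z)$ by $Z(o)$, and that edge by $k$, at the cost of a factor $r^2$. The remaining graph is connected. Choose a spanning tree of it, and bound the other edges by $k$. In all, $\epsilon(\omega,\omega')-1$ edges have now been replaced by $k$.

Integrate first over the vertices off the tree path from $y$ to $x$. Then integrate along this path, starting at $y$. By~\eqref{eq:conv}, the factor $1/Z$ moves along the path until it cancels $Z(o)$. Each integration costs $C\ell$, and~\eqref{eq:schur} follows.
\end{pf}

\subsection{The distance from $b$ to the polynomials}
For the lower bound we must show that the variation of $b$ near the boundary cannot be absorbed by $\VV$. The reason is that $b$ oscillates there at frequency $2k$, whereas $\VV$ contains only frequencies below $k$.

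\begin{lemma}\label{lem:lower}
We have $\int b\,d\mu\geq c$. There is a nonzero polynomial $f_k$ of degree less than $3k$, orthogonal to $\VV$ in $L_2(\mu)$, such that
\[
\int bf_k\,d\mu\geq\ell^{-C}k^{-1/2}\|\sqrt w\,f_k\|_2 .
\]
\end{lemma}
\begin{pf}
The function $S$ is the characteristic function of the uniform law on $[-1,1]$. Fourier inversion therefore gives
\begin{equation}\label{eq:sinc}
\frac1\pi\int_{\mathbb R}S^3du=\frac34,\qquad
\frac1\pi\int_{\mathbb R}S^2\cos u\,du=\frac12,\qquad
\frac1\pi\int_{\mathbb R}S^3\cos2u\,du=\frac18 .
\end{equation}
By~\eqref{eq:b}, $b=k^{-2}U_\omega/s$ for $\omega=(1,2,1,2)$. This word has no bridge, and its model integral in the proof of Lemma~\ref{lem:one} is $c_\omega=\frac34\rho_*+O(k^{-2})$. Put $b_0=b-\frac34\rho_*$. Then $|b_0|\leq\ell^CZ^{-1/2}$. This gives $\int b\,d\mu\geq c$, and also
\begin{equation}\label{eq:b0}
\|b_0\|_{L_2(\nu)}\leq\ell^{C_1}k^{-1/2}
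\end{equation}
for a constant $C_1$. Set $R=\ell^{C_1+1}$.

\emph{The oscillation.} Let $R\leq k\theta\leq2R$. Write $\gamma=\gamma(\theta)$, $\delta=1/(2k\theta)$ and $\tau=\theta+u/k$. Then~\eqref{eq:b} reads
\[
b(\theta)=\frac1\pi\int\sqrt{\rho(\theta)\rho(\tau)\frac{\sin\tau}{\sin\theta}}\;\Big(\frac{H(\theta,\tau)}k\Big)^3du .
\]
For $|u|>R/2$ the integrand is $O((|u|/R)^{1/2}|u|^{-3})$, so this range contributes $O(R^{-2})$. For $|u|\leq R/2$ put $\langle u\rangle=1+|u|$. The differential equation in~\eqref{eq:H} first gives $\gamma(\tau)-\gamma=u+O(|u|/R)$. Substituting this back, we obtain
\[
\gamma(\tau)-\gamma=u-\delta\sin(2\gamma+u)\sin u+O(|u|\langle u\rangle R^{-2}).
\]
Hence, by~\eqref{eq:H} and~\eqref{eq:asym},
\begin{align*}
\frac{H(\theta,\tau)}k&=S(u)+\delta\sin(2\gamma+u)\big(1-S(u)\cos u\big)+O(\langle u\rangle R^{-2}),\\
\sqrt{\rho(\theta)\rho(\tau)\frac{\sin\tau}{\sin\theta}}
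&=\rho_*\Big(1+\delta u+\delta\sin(2\gamma+u)\cos u+O(\langle u\rangle^2R^{-2})\Big).
\end{align*}
The integrand is therefore
\[
\rho_*\Big(S^3+\delta uS^3+\delta\sin(2\gamma+u)\big(3S^2-2S^3\cos u\big)\Big)+O\big(\langle u\rangle^{-1}R^{-2}\big).
\]
The odd terms integrate to zero. The others can be integrated over $\mathbb R$ at a cost of $O(R^{-2})$. By~\eqref{eq:sinc}, the coefficient of $\rho_*\delta\sin2\gamma$ is $\frac32-\frac34-\frac18=\frac58$. Using~\eqref{eq:asym} once more,
\begin{equation}\label{eq:osc}
b_0(\theta)=\frac{5\rho_*}{16}\,\frac{\sin(2k\theta+2\gamma_*)}{k\theta}+O\Big(\frac{\log R}{R^2}\Big).
\end{equation}

\emph{The distance.} Let $q$ be the projection of $b_0$ onto $\VV$ in $L_2(\nu)$. It is a cosine polynomial of degree less than $k$. By Bernstein's inequality, $|q|\geq\frac12\|q\|_\infty$ on a subinterval of $[0,\pi]$ of length $1/(2k)$. This interval has $\nu$-measure at least $c/k$, so $\|q\|_\infty^2\leq Ck\|q\|_{L_2(\nu)}^2$. Since $\rho\asymp1$ outside two intervals of length $1/k$, \eqref{eq:b0} gives
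\[
\|q\|_{L_2(d\theta)}\leq C\|q\|_{L_2(\nu)}\leq C\ell^{C_1}k^{-1/2}.
\]

Fix a smooth nonzero function $\chi\geq0$ supported in $[1,2]$, and let $\zeta(\theta)=\chi(k\theta/R)\sin(2k\theta+2\gamma_*)$. By~\eqref{eq:osc}, $\int b_0\zeta\,d\theta\geq c/k$. Two integrations by parts give $|\int\zeta\cos j\theta\,d\theta|\leq C/(kR)$ for $0\leq j<k$. By Parseval's identity, $|\int q\zeta\,d\theta|\leq C\ell^{C_1}/(kR)=o(1/k)$. Put $\Delta=\|b_0-q\|_{L_2(\nu)}$. Then
\[
\frac ck\leq\int(b_0-q)\zeta\,d\theta\leq C\Delta\sqrt{R/k},
\]
so $\Delta\geq c/\sqrt{kR}$.

Finally take $f_k=(b_0-q)/w$. Both $1/w$ and $b/w$ are polynomials, by~\eqref{eq:w} and~\eqref{eq:b}, and $f_k$ has degree at most $3(k-1)$. It is orthogonal to $\VV$ in $L_2(\mu)$, and satisfies $\int bf_k\,d\mu=\Delta^2$ and $\|\sqrt w\,f_k\|_2=\Delta$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:leg}}\label{sec:proof}
We return to dimension $d$. The function $U_\omega/s$ is the product of $d$ copies of its one-dimensional version. In one dimension, $\|Z^{-1/2}\|_{L_2(\nu)}^2\leq C\ell/k$. Since $\int sh\,d\nu=0$, we may subtract a constant from $U_\omega/s$ in $\E Q_\omega=\int(U_\omega/s)\,sh\,d\nu$. Lemma~\ref{lem:one} then gives the first of the bounds
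\begin{equation}\label{eq:wordsd}
|\E Q_\omega|\leq\ell^{Cr}k^{-1/2}n^{\epsilon(\omega)}\sigma_g,\qquad
|\E Q_\omega Q_{\omega'}|\leq\ell^{Cr}n^{\epsilon(\omega,\omega')-1}\sigma_g^2 .
\end{equation}
Here the words have length at most $r$, and in the second bound they are linked. That bound follows from Lemma~\ref{lem:two}: the bilinear form in $(sh_1,sh_2)$ is a tensor power, and norms of operators on Hilbert spaces multiply under tensor products.

Assume $t\leq\ell^{-a}$ with $a$ large, and take $M=\lceil\ell\rceil$ in~\eqref{eq:neumann}. For $r\leq M+1$, the combinatorial factors in Lemma~\ref{lem:words} are at most $\ell^{Cr}$. As $w\geq1/n$, we have $\|g\|_2^2\leq n\sigma_g^2$. Also $(\ell^Ct)^{M-1}\leq n^{-2}$ for large $k$. So Lemma~\ref{lem:words}(a) gives
\begin{equation}\label{eq:tail}
\E|\D^M\vv|^2\leq(\ell^Ct)^{M+1}n\sigma_g^2\leq\ell^{2C}\,t\,\sigma_g^2/N .
\end{equation}
By~\eqref{eq:wordsd} and Lemma~\ref{lem:words}(c), $\Var T_m\leq(\ell^Ct)^m\sigma_g^2/N$ for $1\leq m<M$. Put $B=\sum_{m<M}\E T_m$. Summing the standard deviations yields
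\begin{equation}\label{eq:conc}
\E_K|\hat I_N-I-T_0-B|^2\leq\ell^C\,t\,\sigma_g^2/N .
\end{equation}
For $B$, use Lemma~\ref{lem:low} when $m\leq3$ and Lemma~\ref{lem:words}(b) when $m\geq3$. Since $\lceil r/2\rceil\geq3$ for $m\geq4$, we obtain
\begin{equation}\label{eq:B}
|B|\leq\ell^Ct^2k^{-1/2}\sigma_g,\qquad
\Big|B+\Big(1-\frac1N\Big)t^2\!\int bg\,d\mu\Big|\leq\ell^Ct^3k^{-1/2}\sigma_g .
\end{equation}
We have $Nt^4/k=(N_*/N)^3$ and $\E_KT_0^2\leq\sigma_g^2/(N\P[\A])$. With $a$ large, \eqref{eq:conc} and~\eqref{eq:B} prove (i) and the upper bound in (ii).

Now take $f=f_k(x_1)$ from Lemma~\ref{lem:lower}, so that $g=f$. The functions $b$ and $w$ are products of their one-dimensional versions, and the one-dimensional $w$ is bounded. Hence
\begin{equation}\label{eq:bad}
\int bg\,d\mu\geq\ell^{-C}k^{-1/2}\sigma_g .
\end{equation}
For any integrand satisfying~\eqref{eq:bad}, and $a$ large, \eqref{eq:B} gives $NB^2/\sigma_g^2\geq\ell^{-C}(N_*/N)^3$. In the range of (ii) this tends to infinity. Together with~\eqref{eq:conc}, it proves the lower bound in (ii).

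For the confidence interval we claim that $\E_K\tilde\sigma^2\leq C\sigma_g^2$. We have
\[
w(\x_1)(f(\x_1)-p(\x_1))=s(\x_1)h(\x_1)-\e^T\X_1\G^{-1}\vv .
\]
The first term has second moment $\sigma_g^2$. In the second, expand $\G^{-1}$ as in~\eqref{eq:neumann}. On $\A$, the square of the remainder, averaged over the $N$ sample points, is at most $\|w\|_\infty K^2|\D^M\vv|^2$. This is controlled by~\eqref{eq:tail}, as $\|w\|_\infty\leq C$.

For $m<M$, expand $\E(\e^T\X_1\D^m\vv)^2$ as in Lemma~\ref{lem:words}. Suppose that $j$ distinct indices other than $1$ occur in a term. Each must occur at least twice, so $j\leq m+1$. The coefficient is at most $N^{-(2m+2-j)}$. The two words both begin with the letter $1$, so they are linked, and their excess is at most $2m+3-j$. By~\eqref{eq:wordsd},
\[
\E(\e^T\X_1\D^m\vv)^2\leq(\ell^Ct)^{m+1}\sigma_g^2 .
\]
Summing the square roots over $m$, and using the symmetry among the sample points, proves the claim. We now argue as in~\eqref{eq:cover}, with $B$ in place of $\E T_3$. The probability that~\eqref{eq:CI} contains $I$ is at most $\P[\A^c]+C\sigma_g^2/(NB^2)$, which tends to zero.

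Finally, choose $k_{j+1}\geq3k_j$ and put $f=\sum_j\alpha_jf_{k_j}(x_1)$ with $\alpha_j>0$. For $k=k_j$, the earlier terms lie in $\VV$ and the remaining terms are orthogonal to $\VV$. Let the $\alpha_j$ decrease so fast that $f$ is entire, and that for each $j$ the later terms change $\int bg\,d\mu$ and $\sigma_g$ by at most half. Then~\eqref{eq:bad} holds for every $k=k_j$, and the same conclusions follow. \hfill$\square$

\section{Discussion and future directions}\label{sec:discuss}
For fixed $n$, the bias of MCLS is negligible~\cite[Sec.~3.2]{nakatsukasa}. We have seen that for growing $n$ it can be almost the whole error, even though $\kappa_2(\tilde\V)$ is close to $1$ and the fit is nearly optimal in $L_2$. In particular, multiplying the width of the confidence interval by a fixed power of the condition number cannot repair it.

The principle of approximating and then integrating remains sound. The loss comes from using the same samples to fit $p$ and to average $f-p$. If $p$ is fitted to half of the budget, and $f-p$ is averaged over independent samples from $\mu$, then the error is $O(\|g\|_2/\sqrt N)$ already for $N\geq Cn\log2n$, conditional on a well-conditioned fit; compare~\cite{miglioratinobile}. Splitting the sample thus costs a constant factor. In the example of Theorem~\ref{thm:example} with $N\asymp n\log n$, not splitting it costs a factor of order $\sqrt n/(\log n)^{3/2}$.

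Several questions are not settled here. For polynomials of bounded total or Euclidean degree in fixed dimension, $w$ is bounded, because these spaces contain a tensor-product space of comparable dimension. So Theorem~\ref{thm:general} shows that $N\geq Cn^{4/3}$ gives the error $O(\|g\|_2/\sqrt N)$. We have not determined the exact threshold for these spaces, since Section~\ref{sec:leg} relies on the product structure. The integrands in Theorem~\ref{thm:leg}(iii) are constructed for the purpose, and it would be useful to know the bias for familiar ones such as $\sqrt{1-x_1}$. We have not optimized the powers of $\log k$. Finally, our theorems do not cover $N$ proportional to $n$, as in the choice $N\approx10n$ used in the experiments of~\cite{nakatsukasa}.

\end{document}
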